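# Zero-Sum State-Blind Stochastic Games with Infinitely Many States and Vanishing Stage Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a state-blind stochastic game, the players see each other's actions but never the state. Sorin and Novikov proved that, for finite games, the value converges as the stage duration $h$ tends to $0$. We ask how far this extends to infinite state spaces.

Our main result is a state-blind game whose discounted value has no limit as $h\to0$, for every fixed discount rate $\lambda\in(0,1]$. One player has two actions. The other action set and the state space are countable and compact. The transitions are deterministic and continuous, and the payoff is bounded and separately continuous in the state and in the actions.

The example is sharp in several directions. For compact metric action sets and bounded payoffs, we prove convergence if the payoff and the probability of each measurable set of states are continuous in each player's action. We also prove it if the state space is compact metric and all data are jointly continuous, or if one player has a single action.

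**Notation:**

- $\Delta(X)$ is the set of probability measures on $X$, and $\Delta_f(X)$ is the set of those with finite support;
- $\langle p,f\rangle:=\int f\,dp$, and $\|p\|_1$ is the total variation norm of a signed measure $p$;
- a kernel $P$ acts on measures by $p\mapsto pP$ and on functions by $f\mapsto Pf$;
- a *word* is a finite sequence of letters from $\{-1,1\}$, and $|u|$ is the length of the word $u$.

## 1 Introduction

**Stochastic games with stage duration** come from [Ney13]. In a stage of duration $h$, the payoff and the probabilities of changing state are multiplied by $h$. When the state is observed, the discounted value of a finite game converges as $h\to0$. The operator approach of [SV16] shows that finiteness is inessential there, because the argument rests on the nonexpansiveness of the Shapley operator.

**State-blind stochastic games with stage duration** were studied in [Nov25], and a closely related model was studied in [Sor18]. For finite games, the value converges to a viscosity solution of a partial differential equation on the simplex of beliefs [Nov25, Theorem 2]. Both papers also allow compact action sets under continuity assumptions, but both require a finite state space; see the final comments of [Nov25].

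The later papers [Nov24, Nov26] concern a vanishing discount rate. So do the examples of oscillating values in [Vig13, Zil16]. Here the discount rate is fixed, and the expected number of changes of state per unit of time is at most one.

**Infinite state spaces** are the subject of this article. Our main result, **Theorem 1**, is a state-blind game in which the value oscillates as $h\to0$, for every discount rate $\lambda\in(0,1]$. Player 1 has only two actions, the other two sets are countable and compact, the transitions are continuous, and the payoff is bounded and separately continuous. We know of no earlier state-blind game whose value diverges at a fixed discount rate. By **Corollary 1**, even finite games with payoffs in $[-1,1]$ can oscillate arbitrarily many times, with a fixed amplitude, before they converge.

**Theorem 2** shows that the example cannot be made much more regular. Two sets of continuity assumptions are customary for stochastic games with infinitely many states (cf. [MSZ15, §VII.1]); they are (A) and (B) in §5.1. Each of them implies convergence. In our example, the payoff satisfies (A) and the transitions satisfy (B). Convergence also holds whenever the payoff is bounded and one player has a single action.

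The proofs borrow several ideas. In the example, the state is a Bernoulli sample of past action pairs. Threshold functions and bisection were used against such samples in [BY20], by an adversary who, unlike our players, sees the sample. Sending a message by answering threshold questions is the idea of the feedback code of [Hor63]. The hyperbolic cosine potential comes from [Spe77].

Theorem 2 uses extremal aiming [KS88], together with the smoothness of $L^1$, after renorming, along weakly compact sets of directions [BF93]. For comparison principles based on smoothness of this kind, see [BZ96].

## 2 Organization of the paper

The model is described in §3. Theorem 1 is stated in §4.1 and proved in §4.2. Theorem 2 is stated in §5.1 and proved in §5.2. The two proofs are independent. Some comments are collected in §6.

## 3 State-blind stochastic games with stage duration (general state and action spaces)

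A *state-blind stochastic game* is a tuple $(\Omega,I,J,g,P)$, where:

- $\Omega$ is a measurable space of states;
- $I$ and $J$ are the non-empty action sets of player 1 (he, the maximizer) and player 2 (she, the minimizer);
- $g:I\times J\times\Omega\to\mathbb R$ is bounded, and measurable in the state;
- $P(a)$ is a Markov kernel on $\Omega$ for each $a=(i,j)\in I\times J$.

We write $q(a):=P(a)-Id$ and $g(a):=g(a,\cdot)$.

Fix $T\in(0,+\infty]$. A *weight function* is a continuous nonincreasing function $k:[0,T)\to\mathbb R_+$ with integral $1$. A *partition* $\Pi$ is a sequence $0=t_1<t_2<\cdots$ that tends to $T$, with $h_n:=t_{n+1}-t_n\le1$. We write $|\Pi|:=\sup_nh_n$.

**Definition 1** (cf. [Nov25]). In the game with partition $\Pi$, weight function $k$ and initial law $p_1$, the players simultaneously choose $a_n=(i_n,j_n)$ at stage $n$. They then observe $a_n$ and nothing else. The payoff of a play $(a_n)$ is
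$$\sum_{n\ge1}h_nk(t_n)\langle p_n,g(a_n)\rangle,\qquad\text{where } p_{n+1}=p_n\big(Id+h_nq(a_n)\big).$$

A strategy assigns a finitely supported mixed action to each finite sequence of action pairs. This convention avoids questions of measurability. Our results do not depend on it, since whatever such a strategy guarantees against pure strategies, it also guarantees against mixed ones.

The maxmin and the minmax of the expected payoff are denoted by $\underline v_{\Pi,k}(p_1)$ and $\overline v_{\Pi,k}(p_1)$. They coincide if one action set is finite, by truncation, backward induction and the minimax theorem. When $T=+\infty$ and all $h_n$ equal $h$, we denote this value by $v_{h,k}$.

## 4 A game whose value does not converge

### 4.1 Theorem 1: the limit $\lim_{h\to0}v_{h,k}$ may fail to exist, even if player 1 has two actions

**Theorem 1.** There are a state-blind stochastic game and an initial state with the following properties.

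1. $I=\{-1,1\}$, while $J$ and $\Omega$ are countable compact metric spaces.
2. $P$ is deterministic and is given by a continuous map $I\times J\times\Omega\to\Omega$.
3. $g$ is bounded, continuous in $(i,j)$ for each $\omega$, and continuous in $\omega$ for each $(i,j)$.
4. For every weight function $k$ on $\mathbb R_+$ with $k(1)\ge k(0)/3$,
$$\limsup_{h\to0}v_{h,k}-\liminf_{h\to0}v_{h,k}\ge2^{-42}k(0).$$

Assertion 4 covers $k(t)=\lambda e^{-\lambda t}$ for every $\lambda\in(0,1]$.

**Corollary 1.** Let $k(t)=e^{-t}$. There is an absolute constant $c>0$ with the following property. For every $m$, there are a finite state-blind game with $|I|=2$ and $\|g\|_\infty\le1$, an initial state, and $2m$ decreasing stage durations at which $v_{h,k}$ is alternately at least $2c$ and at most $c$.

### 4.2 The proof of Theorem 1

Throughout this subsection,
$$b:=2^{48},\qquad d:=b^3,\qquad L:=2d^3.$$

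#### 4.2.1 Preliminaries: slow questions

Let $E$ be a finite totally ordered set. A *question* on $E$ is a function $\chi:E\to[-1,1]$ that equals $-1$ strictly below some element and $+1$ strictly above it. Such an element is a *pivot* of $\chi$.

Let $U_M$ be the set of words of length less than $M$. Let $Q$ divide $M$, and put $W:=M/Q$. A map on $U_M$ is *$Q$-slow* if its value at $u$ depends only on the prefix of $u$ of length $W\lfloor|u|/W\rfloor$.

Along a sequence of words, each a prefix of the next, a $Q$-slow map changes its value at most $Q$ times. It is also $Q'$-slow whenever $Q\mid Q'\mid M$.

For $f:U_M\to\mathbb R$ and a word $w$ of length at most $M$, put
$$S_w(f):=\sum_{s=1}^{|w|}w_s\,f(w_1\ldots w_{s-1}).$$

**Lemma 1.** Let $u\mapsto\alpha_u\in[-1,1]$ be $Q$-slow. There is a $Q$-slow map $u\mapsto\chi_u$, with values in the questions on $E$, such that $\chi_u\equiv\alpha_u$ whenever $\alpha_u=\pm1$, and
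$$|S_w(\chi(e)-\alpha)|\le M\sqrt{8\ln(2|E|)/Q}\qquad\text{for all } e\in E \text{ and } |w|\le M.$$

*Proof.* Put $\eta:=\sqrt{\ln(2|E|)/(2Q)}$ and $X_w(e):=S_w(\chi(e)-\alpha)/W$. Note that $X_w$ involves $\chi$ only at proper prefixes of $w$.

We define $\chi_u$ by induction, for $|u|$ a multiple of $W$, so that
$$\sum_{e\in E}\sinh(\eta X_u(e))\,(\chi_u(e)-\alpha_u)=0.\tag{1}$$
If $\alpha_u=\pm1$, take $\chi_u\equiv\alpha_u$. Otherwise, join the constant $-1$ to the constant $+1$ by a path of questions, raising one coordinate at a time from the top. At the two ends of this path, the left side of (1) takes values whose product is at most $0$. So (1) has a solution.

Suppose that $w$ extends such a word $u$ by at most $W$ letters. Then $X_w=X_u+y(\chi_u-\alpha_u)$ for some $y\in[-1,1]$. By convexity, for real $X$ and $|\zeta|\le2$,
$$\cosh(\eta(X+\zeta))\le\cosh(\eta X)\cosh(2\eta)+\tfrac\zeta2\sinh(\eta X)\sinh(2\eta).$$
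Summing over $e$ and using (1), we get
$$\sum_e\cosh(\eta X_w(e))\le e^{2\eta^2}\sum_e\cosh(\eta X_u(e)).$$
Every word of length at most $M$ is reached in at most $Q$ such steps. Hence $\eta|X_w(e)|\le\ln(2|E|)+2\eta^2Q$, which is the required bound. ∎

For $l\ge1$, let $\mathcal Z_l$ be the set of functions $z:\mathbb Z\to\{-1,1\}$ that have period $d^l$ and sum to $0$ over a period. Then $2|\mathcal Z_l|\le2^{d^l}$. Order each $\mathcal Z_l$ arbitrarily. Let $\mathcal Z^r$ be the disjoint union of $\mathcal Z_1,\ldots,\mathcal Z_r$, ordered so that $\mathcal Z_1<\cdots<\mathcal Z_r$.

**Lemma 2.** Let $r\ge1$ and $M=d^{r+2}$. There is a map $u\mapsto\chi_u$ from $U_M$ to the questions on $\mathcal Z^r$ such that:

1. $|S_w(\chi(z))|\le6M/\sqrt d$ for all $z\in\mathcal Z^r$ and $|w|\le M$;
2. for $l\le r$ and $z\in\mathcal Z_l$, the map $u\mapsto\chi_u(z)$ is $d^{l+1}$-slow.

*Proof.* Put $\alpha^0:=0$. For $l=1,\ldots,r-1$, apply Lemma 1 to $\alpha^{l-1}$, with a two-point set and $Q=d^{l+1}$. Denote the lower and upper coordinates of the resulting question by $\beta^l$ and $\alpha^l$. For each $u$, we have $\beta^l_u=-1$ or $\alpha^l_u=1$. Put $\beta^r:=\alpha^{r-1}$.

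For each $l\le r$, define $\chi$ on $\mathcal Z_l$ by applying Lemma 1 to $\beta^l$, with $E=\mathcal Z_l$ and $Q=d^{l+1}$. Assertion 2 holds by construction.

We claim that the restriction of $\chi_u$ to $\mathcal Z_l\cup\cdots\cup\mathcal Z_r$ is a question, and that it is the constant $\alpha_u^{l-1}$ whenever this number is $\pm1$. This is clear for $l=r$, and we proceed by downward induction. For $l<r$, either $\beta_u^l=-1$ and $\chi_u=-1$ on $\mathcal Z_l$, or $\alpha^l_u=1$ and $\chi_u=1$ above $\mathcal Z_l$. In both cases the restriction is a question. If $\alpha^{l-1}_u=\pm1$, then $\beta_u^l=\alpha_u^l=\alpha_u^{l-1}$, so the restriction is this constant. The claim follows.

Finally, for $z\in\mathcal Z_l$,
$$\chi(z)=(\chi(z)-\beta^l)+(\beta^l-\alpha^{l-1})+\sum_{m=1}^{l-1}(\alpha^m-\alpha^{m-1}).$$
Lemma 1 therefore gives
$$|S_w(\chi(z))|\le M\sqrt{\frac{8\ln2}{d}}+M\sum_{m\ge1}\sqrt{\frac{8\ln4}{d^{m+1}}}\le\frac{6M}{\sqrt d}.\qquad∎$$

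#### 4.2.2 The game

**Actions.** Let $I:=\{-1,1\}$ and $J_r:=\{r\}\times U_{d^{r+2}}$. Let $J:=\bigcup_{r\ge1}J_r\cup\{\infty\}$ be the one-point compactification of the discrete set $\bigcup_rJ_r$. To each $j=(r,u)$ we attach:

- its length $|j|:=|u|$;
- the question $\chi_j:=\chi_u$ on $\mathcal Z^r$ given by Lemma 2, and a fixed pivot $z_j$ of this question;
- the set $V_j$ consisting of $z_j$ and its at most two neighbors in $\mathcal Z^r$.

An action $(r,u')$ *confirms* a pair $(i,j)$ if $j=(r,u)$, with the same $r$, and the concatenation $ui$ is a prefix of $u'$. The action $\infty$ confirms nothing, and no pair $(i,\infty)$ is confirmed.

**States and transitions.** Let $\Omega$ be the disjoint union of the spaces $(I\times J)^m$ for $m=0,\ldots,5$. Thus a state is a list of action pairs. The initial state is the empty list. The kernel $P(a)$ appends $a$ to the list, except that lists of length $5$ are absorbing.

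**Payoff.** Given a sequence of pairs $(i_s,j_s)\in I\times J_r$ and four indices $s,s',m,m'$, put
$$\varphi(s,s',m,m'):=\sum_{z\in V_{j_m}}i_s\chi_{j_s}(z)\;i_{s'}\chi_{j_{s'}}(z)+d^3\,\mathbf 1_{\{s,s'\le m'\}}\,z_{j_m}(|j_s|)\,z_{j_m}(|j_{s'}|).$$
Note that $|\varphi|\le3+d^3\le L$. The payoff $g(i,j,\omega)$ is:

- $0$, if the length of $\omega$ is not $4$;
- $L$, if $\omega$ has length $4$ and $j$ fails to confirm one of its entries;
- the average of $\varphi$, computed for the list $\omega$, over the $24$ permutations of $(1,2,3,4)$, otherwise.

Assertions 1 and 2 of Theorem 1 are clear. Now consider lists of length $4$. For fixed $j$, the payoff equals $L$ except at finitely many isolated lists. For a fixed list, it equals $L$ except at finitely many isolated actions $j$. This proves assertion 3.

Fix a play and $n\ge4$. Let $A$ be the set of stages $s\le n$ such that $j_{n+1}$ confirms $(i_s,j_s)$. If $j_{n+1}\in J_r$ and $z\in\mathcal Z^r$, put
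$$R(z):=\sum_{s\in A}i_s\chi_{j_s}(z),\qquad D_{m'}(z):=\sum_{s\in A,\ s\le m'}z(|j_s|).$$
Define
$$Y_n:=L\big(n^4-|A|^4\big)+|A|\sum_{m\in A}\sum_{z\in V_{j_m}}R(z)^2+d^3\sum_{m,m'\in A}D_{m'}(z_{j_m})^2.\tag{2}$$
All three terms are nonnegative.

**Lemma 3.** We have $Y_n\le Ln^4$. With stage duration $h$, the payoff of the play is
$$\frac1{24}\sum_{n\ge4}h^5k(nh)(1-h)^{n-4}\,Y_n+O(h),$$
where $O(h)$ is uniform over plays.

*Proof.* Give a quadruple from $\{1,\ldots,n\}^4$ the score $\varphi$ if it lies in $A^4$, and the score $L$ otherwise. Expanding the squares in (2) shows that the sum of all scores is $Y_n$. Hence $Y_n\le Ln^4$.

For each set of four stages among the first $n$, the probability that exactly these stages were recorded is $h^4(1-h)^{n-4}$. So $\langle p_{n+1},g(a_{n+1})\rangle$ equals $h^4(1-h)^{n-4}/24$ times the total score of the quadruples with distinct entries. This total differs from $Y_n$ by at most $6Ln^3$. Finally, $\sum_nh^5n^3(1-h)^{n-4}=O(h)$. ∎

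**Remark 1** (The role of the three terms). Player 2 is asked to choose $r$ and to keep a transcript of player 1's actions. If $r$ is too small for the given $h$, she runs out of room and pays the first term of (2).

It is harder to punish a large $r$, because she can pad the transcript with invented letters. However she pads it, some $Z\in\mathcal Z^r$ equals $1$ on all the lengths she used during an initial period. Player 1 cannot name $Z$ with two actions, but he can answer her questions as $Z$ would. If her questions locate $Z$, she pays the third term. If they do not, she pays the second.

#### 4.2.3 Stage durations that favor player 2

**Lemma 4.** Along the sequence $h=b/d^{r+2}$, $r\to\infty$, we have $\limsup v_{h,k}\le10k(0)/b$.

*Proof.* Let $M=d^{r+2}=b/h$. Player 2 plays $j_{n+1}=(r,i_1\ldots i_n)$ for $0\le n<M$, and arbitrarily afterwards.

For $n<M$, we have $A=\{1,\ldots,n\}$ and $R(z)=S_{i_1\ldots i_n}(\chi(z))$. By Lemma 2,
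$$R(z)^2\le\frac{36M^2}{d}=\frac{36}{bh^2}.$$
Since $|j_s|=s-1$ and each $z\in\mathcal Z^r$ sums to $0$ over $d^r$ consecutive integers, $|D_{m'}(z)|\le d^r$. Thus $d^3D_{m'}(z)^2\le M^2/d=1/(bh^2)$.

It follows that $Y_n\le109n^2/(bh^2)$ for $n<M$. For $n\ge M$ we use $Y_n\le Ln^4$. By Lemma 3,
$$\limsup v_{h,k}\le\frac{k(0)}{24}\left(\frac{109}b\int_0^\infty t^2e^{-t}dt+2b^9\int_b^\infty t^4e^{-t}dt\right)\le\frac{k(0)}{24}\cdot\frac{219}b.\qquad∎$$

#### 4.2.4 Stage durations that favor player 1

**Lemma 5.** Along the sequence $h=1/(128d^{l+1})$, $l\to\infty$, we have $\liminf v_{h,k}\ge2^{-40}k(1)$.

*Proof.* Put $K:=d^l$ and $Q:=d^{l+1}$.

*Step 1: the strategy.* During the first $K/2$ stages, player 1 tosses a fair coin. He then chooses $Z\in\mathcal Z_l$ such that
$$Z(|j_s|)=1\qquad\text{for all } s\le K/2\text{ with } j_s\ne\infty.$$
This is possible because at most $K/2$ residues modulo $K$ have appeared.

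Put $c_s:=\chi_{j_s}(Z)$ if $j_s\in J_r$ for some $r\ge l$, and $c_s:=0$ otherwise. At each stage $s>K/2$, he plays $+1$ with probability $\frac12+\frac14c_{s-1}$.

Fix a strategy of player 2 and an integer $n$ with $64Q\le n\le128Q$. We will prove that
$$\mathbb P\big(Y_n\ge2^{-31}n^4\big)\to1\quad\text{as } l\to\infty,\tag{3}$$
uniformly in $n$ and in her strategy. All the $Y_n$ are nonnegative, so Lemma 3 then gives
$$\liminf v_{h,k}\ge\frac{2^{-31}k(1)}{24}\int_{1/2}^1t^4e^{-t}dt\ge2^{-40}k(1).$$

*Step 2: two unlikely events.* Fix a set $B\subset\{1,\ldots,n\}$. Call $s\in B$ a *repeat* of $B$ if there is an earlier $s'\in B$ with $j_s,j_{s'}\ne\infty$ and $|j_{s'}|\ge|j_s|$. Take the first such $s'$, and let $u'$ be the word of $j_{s'}$.

If one action confirms all the stages in $B$, then $i_s$ must equal the letter of $u'i_{s'}$ in position $|j_s|+1$. The history before stage $s$, together with $j_s$, determines both this letter and whether $s$ is a repeat. Given this information, $i_s$ matches the letter with probability at most $3/4$. Hence the probability that $B$ has at least $Q$ repeats and is confirmed by one action is at most $(3/4)^Q$.

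There are at most $(4en/K)^{K/4}$ sets $B$ with $|B|\ge n-K/4$. So the probability that this happens for at least one of them is at most
$$\big((512ed)^{1/4}(3/4)^d\big)^K,$$
which tends to $0$. From now on we exclude this event.

Next, the terms $(i_s-c_{s-1}/2)c_s$, for $s>K/2$, are martingale differences with variance at most $1$. By Chebyshev's inequality, outside an event of probability at most $n/Q^2\le128/Q$,
$$\sum_{K/2<s\le n}i_sc_s\ge\frac12\sum_{K/2<s\le n}c_{s-1}c_s-Q.\tag{4}$$
We assume (4) as well. The rest of the argument is deterministic.

*Step 3: the transcript must advance.* If $|A|<n-K/4$, the first term of (2) is at least $Ln^3K/4\ge n^4$, and we are done. So assume that $|A|\ge n-K/4$.

By Step 2, $A$ has fewer than $Q$ repeats. Call its other elements *records*. There are at least $n-2Q$ of them. Let $j_{n+1}\in J_r$. The words played at records are prefixes of the word of $j_{n+1}$, and their lengths strictly increase.

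Therefore $d^{r+2}\ge n-2Q>d^{l+1}$. This gives $r\ge l$, so $Z\in\mathcal Z^r$. By Lemma 2(2), the number $c_s$ changes at most $Q$ times along the records.

*Step 4: the case in which the questions locate $Z$.* Suppose that $z_{j_m}=Z$ for at least $n/4$ stages $m\in A$. The set $A$ contains at least $K/4$ of the first $K/2$ stages. As $m'$ runs through these, $D_{m'}(Z)$ takes the values $1,2,3,\ldots$ So the third term of (2) is at least
$$d^3\cdot\frac n4\cdot\frac{(K/4)^3}3=\frac{nQ^3}{768}\ge2^{-31}n^4.$$

*Step 5: the remaining case.* Suppose that $z_{j_m}=Z$ for fewer than $n/4$ stages $m\in A$.

Call a stage $s\in(K/2,n]$ *good* if $s-1$ and $s$ are records and $c_{s-1}=c_s$. By Step 3, at most $5Q$ stages in this interval are not good, so at least $n-6Q$ are good. At a good stage, $c_{s-1}c_s\ge0$, and $c_{s-1}c_s=1$ unless $z_{j_s}=Z$. Hence
$$\sum_{K/2<s\le n}c_{s-1}c_s\ge\frac{3n}4-12Q.$$
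The sum $R(Z)$ differs from the left side of (4) by at most $K/2+K/4\le Q$ terms. Therefore
$$R(Z)\ge\frac{3n}8-8Q\ge\frac n4.$$

Measure distances in $\mathcal Z^r$ by the difference of ranks. List the stages $m\in A$ by increasing distance from $z_{j_m}$ to $Z$, and let $m$ be one of the first $\lceil n/16\rceil$. Let $z\in V_{j_m}$ be $Z$ itself if $z_{j_m}=Z$, and otherwise the neighbor of $z_{j_m}$ on the side of $Z$.

If $s\in A$ and $\chi_{j_s}(z)\ne\chi_{j_s}(Z)$, then $z_{j_s}$ lies in the closed interval between $z$ and $Z$. So $s$ precedes $m$ in the list, and there are at most $n/16$ such stages. Thus
$$R(z)\ge R(Z)-2\cdot\frac n{16}\ge\frac n8.$$
The second term of (2) is therefore at least
$$\frac n2\cdot\frac n{16}\cdot\frac{n^2}{64}=2^{-11}n^4.$$
This proves (3). ∎

#### 4.2.5 The proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Assertions 1–3 were checked in §4.2.2. By Lemmas 4 and 5, the difference in assertion 4 is at least
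$$\big(2^{-40}/3-10\cdot2^{-48}\big)k(0)\ge2^{-42}k(0).\qquad∎$$

*Proof of Corollary 1.* The two sequences of durations interlace:
$$\frac1{128d^{l+1}}>\frac b{d^{l+2}}>\frac1{128d^{l+2}}.$$
For all large $l$, player 1 guarantees $2^{-42}$ at the first duration. At the second, player 2 holds the payoff to $2^{-43}$ using only actions from $J_l$.

Restrict her to $J_1\cup\cdots\cup J_r$ with $r$ large, and keep only the lists made of the remaining actions. This game is finite, and both guarantees survive for $l\le r$. Divide the payoff by $L$ and take $c:=2^{-43}/L$. ∎

## 5 Games whose values converge

### 5.1 Theorem 2: the limit exists under either set of customary assumptions, and for one player

Consider the following conditions on a state-blind stochastic game.

- **(A)** $I$ and $J$ are compact metric spaces. For each state $\omega$ and each measurable $B\subset\Omega$, both $g(i,j,\omega)$ and $P(i,j)(\omega,B)$ are continuous in $i$ for fixed $j$, and in $j$ for fixed $i$.
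- **(B)** $\Omega$, $I$ and $J$ are compact metric spaces. Both $g$ and $(i,j,\omega)\mapsto P(i,j)(\omega,\cdot)$ are jointly continuous, where $\Delta(\Omega)$ has the weak\* topology.
- **(C)** One player has a single action.

Condition (A) holds automatically if $I$ and $J$ are finite, whatever the state space.

**Theorem 2.** Suppose that (A), (B) or (C) holds. Then, for every weight function $k$ and every initial law $p_1$, the quantities $\underline v_{\Pi,k}(p_1)$ and $\overline v_{\Pi,k}(p_1)$ converge to a common limit as $|\Pi|\to0$.

**Remark 2** (Sharpness of Theorem 1). By Theorem 2, Theorem 1 becomes false if any one of the following requirements is added:

- player 1 has one action instead of two;
- $J$ is finite;
- $\Omega$ is finite;
- $g$ is jointly continuous.

### 5.2 The proof of Theorem 2

#### 5.2.1 Preliminaries

We may assume that $\|g\|_\infty\le1$. Fix $\theta\in(0,T)$. Deleting the stages with $t_n\ge\theta$ changes the payoff by at most $\int_\theta^Tk+k(0)|\Pi|$. So it suffices to prove the theorem for this truncated game. Below, $C$ denotes constants that depend only on $\theta$ and $k(0)$.

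Since $Id+hq=(1-h)Id+hP$, we have
$$\langle p_n,g(a_n)\rangle=\mathbb E\,\langle p_1,P(a_{s_1})\cdots P(a_{s_r})g(a_n)\rangle,\qquad\mathbb P(r>N)\le\theta/N.\tag{5}$$
Here the random set $\{s_1<\cdots<s_r\}$ contains each $s<n$ independently with probability $h_s$, and $N\ge1$ is arbitrary.

We use four classical facts.

- **(F1)** If probability measures $\nu_n$ converge to $\nu$ on every measurable set, and uniformly bounded measurable functions $f_n$ converge pointwise to $f$, then $\langle\nu_n,f_n\rangle\to\langle\nu,f\rangle$ [Roy88, §11.4].
- **(F2)** A zero-sum game with compact metric action sets and a bounded, separately continuous payoff has a value in mixed strategies. Both players have finitely supported $\varepsilon$-optimal strategies [MSZ15, §I.2].
- **(F3)** For a probability measure $\mu$, weakly compact subsets of $L^1(\mu)$ are uniformly integrable (the Dunford–Pettis theorem).
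- **(F4)** Let $G$ be bounded and continuous on a complete metric space. For every point $\zeta_0$ and every $\eta>0$, there is $\zeta^*$ with $G(\zeta^*)\ge G(\zeta_0)$ and $G(\zeta)\le G(\zeta^*)+\eta\operatorname{dist}(\zeta,\zeta^*)$ for all $\zeta$ [Eke74].

#### 5.2.2 The proof under (A)

Let $J'\subset J$ be finite and non-empty, and let $t\in[0,\theta]$. Consider the game made of the stages with $t\le t_n<\theta$, started from the law $p$, in which player 2 is restricted to $J'$. Denote its value by $v_\Pi^{J'}(t,p)$. Define $v_\Pi^{I'}(t,p)$ in the same way, by restricting player 1 to a finite set $I'$. Put
$$w^+:=\inf_{J'}\limsup_{|\Pi|\to0}v_\Pi^{J'},\qquad w^-:=\sup_{I'}\liminf_{|\Pi|\to0}v_\Pi^{I'}.$$
Since $v_\Pi^{I'}(0,\cdot)\le\underline v_{\Pi,k}\le\overline v_{\Pi,k}\le v_\Pi^{J'}(0,\cdot)$, it suffices to prove that $w^+(0,p_1)\le w^-(0,p_1)$.

Markov kernels do not increase $\|\cdot\|_1$, and stage $n$ moves the belief by at most $2h_n$. So each restricted value varies by at most $C(|t-t'|+\|p-p'\|_1+|\Pi|)$ between $(t,p)$ and $(t',p')$. Hence $w^+$ and $w^-$ are bounded and Lipschitz. They vanish at $t=\theta$.

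We extend $g$, $P$ and $q$ bilinearly to pairs of mixed actions, at least one of which has finite support.

**Lemma 6.** There is a function $\rho$, with $\rho(\delta)\to0$ as $\delta\to0$, that has the following property. Let $t<\theta$, $0<\delta\le\min(1,\theta-t)$, $p\in\Delta(\Omega)$ and $y\in\Delta_f(J)$. Then there is $x\in\Delta(I)$ such that
$$w^+(t,p)\le\delta k(t)\langle p,g(x,y)\rangle+w^+\big(t+\delta,\,p+\delta pq(x,y)\big)+\delta\rho(\delta).$$
Symmetrically, for each $x\in\Delta_f(I)$ there is $y\in\Delta(J)$ for which $w^-$ satisfies the reverse inequality, with $-\rho$ in place of $\rho$.

*Proof.* Fix a finite set $J'$ that contains the support of $y$. Let $\mathcal F_N$ be the set of functions $P(a_1)\cdots P(a_r)g(a_0)$ with $0\le r\le N$ and all $a_s\in I\times J'$. Put $[\nu]_N:=\sup_{f\in\mathcal F_N}|\langle\nu,f\rangle|$. By (5),
$$|v_\Pi^{J'}(t+\delta,p')-v_\Pi^{J'}(t+\delta,p'')|\le C\big([p'-p'']_N+1/N\big).\tag{6}$$

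By (F1) and induction on $r$, the number $P(a_1)\cdots P(a_r)g(a_0)(\omega)$ is continuous on $(I\times J')^{r+1}$ for each $\omega$. Thus $\langle pq(a),P(a_1)\cdots P(a_r)g(a_0)\rangle$ is continuous on the compact set $(I\times J')^{r+2}$. Consequently,
$$\{a\mapsto\langle pq(a),f\rangle:\ f\in\mathcal F_N\}\ \text{ is compact in } C(I\times J').\tag{7}$$

By (6) and (7), the functions
$$F_\Pi(x):=\delta k(t)\langle p,g(x,y)\rangle+v_\Pi^{J'}\big(t+\delta,\,p+\delta pq(x,y)\big)$$
are equicontinuous on the weak\* compact set $\Delta(I)$. So $F^{J'}:=\limsup_{|\Pi|\to0}F_\Pi$ is continuous, and $\limsup_{|\Pi|\to0}\max F_\Pi=\max F^{J'}$.

Let $|\Pi|<\delta$. Suppose that player 2 plays $y$ at all stages with $t\le t_n<t+\delta$, and optimally afterwards. Summing over these stages, put
$$\nu:=\sum_n h_n\big(pq(i_n,j_n)-pq(i_n,y)\big).$$
For each $f\in\mathcal F_N$, the variable $\langle\nu,f\rangle$ is a sum of martingale differences, with variance at most $C|\Pi|$. Taking finite nets in (7), we get $\mathbb E[\nu]_N\to0$ as $|\Pi|\to0$, uniformly in player 1's strategy.

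Let $x$ be the empirical distribution of his actions in these stages, weighted by duration. During these stages the belief stays within $4\delta$ of $p$. So the belief after them is within $C(\delta^2+|\Pi|)$ of $p+\delta pq(x,y)+\nu$. Their expected payoff is at most
$$\mathbb E\,\delta k(t)\langle p,g(x,y)\rangle+\delta\big(k(t)-k(t+\delta)\big)+C(\delta^2+|\Pi|).$$

Apply (6), let $|\Pi|\to0$, and then let $N\to\infty$. We obtain
$$w^+(t,p)\le\max F^{J'}+\delta\rho(\delta),$$
where $\rho(\delta)$ is $C\delta$ plus the modulus of continuity of $k$ on $[0,\theta]$.

Thus the sets $\{x:F^{J'}(x)\ge w^+(t,p)-\delta\rho(\delta)\}$ are non-empty and compact. They shrink as $J'$ grows, so they have a common point. This point is the required $x$. ∎

*Proof of Theorem 2 under (A).*

*Step 1: a dominating measure.* Choose countable dense sets $I_0\subset I$ and $J_0\subset J$. Let $\mu$ be a convex combination, with positive weights, of all the measures $p_1P(a_1)\cdots P(a_r)$ with $r\ge0$ and $a_s\in I_0\times J_0$.

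If $\mu(B)=0$, then $\mu P(a)(B)=0$ for $a\in I_0\times J_0$. By continuity in $i$, and then in $j$, this holds for every $a$. So the set $\mathcal P$ of probability measures $p\ll\mu$ is preserved by all transitions. We regard it as a closed subset of $L^1(\mu)$.

*Step 2: doubling the belief.* Fix $\varepsilon>0$, and put
$$\Phi(f):=\int\sqrt{\varepsilon^2+f^2}\,d\mu\ \ge\max(\varepsilon,\|f\|_1),\qquad\gamma(t):=(1+k(0))e^{4(\theta-t)}.$$
On $[0,\theta]\times\mathcal P^2$, with the sum metric, define
$$G(t,p,p'):=w^+(t,p)-w^-(t,p')-\gamma(t)\Phi(p-p').$$
Apply (F4) with $\zeta_0=(0,p_1,p_1)$ and $\eta=\varepsilon/20$, and write $\zeta^*=(t,p,p')$.

We will show that $t=\theta$. Then $G(\zeta_0)\le G(\zeta^*)\le0$, that is,
$$w^+(0,p_1)-w^-(0,p_1)\le\gamma(0)\varepsilon.$$
Letting $\varepsilon\to0$ finishes the proof.

*Step 3: the case $t<\theta$ is impossible.* Put $f:=p-p'$ and $\xi:=f/\sqrt{\varepsilon^2+f^2}$, and define
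$$H_p(i,j):=k(t)\langle p,g(i,j)\rangle+\gamma(t)\langle pq(i,j),\xi\rangle.$$
Define $H_{p'}$ in the same way, with the same $\xi$. Since $|\xi|\le1$,
$$|H_p-H_{p'}|\le3\gamma(t)\Phi(f).\tag{8}$$
By (F2), there are $x'\in\Delta_f(I)$ and $y\in\Delta_f(J)$ such that
$$H_p(i,y)\le H_p(x',j)+\varepsilon/2\qquad\text{for all } i,j.\tag{9}$$

For small $\delta>0$, Lemma 6 gives a reply $x$ to $y$ at $(t,p)$, and a reply $y'$ to $x'$ at $(t,p')$. These replies may depend on $\delta$. Put
$$\zeta_\delta:=\big(t+\delta,\ p+\delta pq(x,y),\ p'+\delta p'q(x',y')\big),\qquad\psi:=pq(x,y)-p'q(x',y').$$

The maps $i\mapsto pP(i,y)$ and $j\mapsto p'P(x',j)$ are weakly continuous into $L^1(\mu)$. By (F3), their ranges are uniformly integrable, and so are the sets of their mixtures. Hence $\psi$ stays in a uniformly integrable set that does not depend on $\delta$.

The function $s\mapsto\sqrt{\varepsilon^2+s^2}$ has first derivative bounded by $1$ and second derivative bounded by $1/\varepsilon$. Therefore
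$$\Phi(f+\delta\psi)-\Phi(f)-\delta\langle\psi,\xi\rangle\le\delta\int\min\big(2|\psi|,\ \delta\psi^2/\varepsilon\big)\,d\mu=o(\delta).$$
Combining this with Lemma 6, (8) and (9), we get
$$\begin{aligned}G(\zeta_\delta)-G(\zeta^*)&\ge\delta\big(4\gamma(t)\Phi(f)-H_p(x,y)+H_{p'}(x',y')\big)-o(\delta)\\&\ge\delta\big(\gamma(t)\Phi(f)-\varepsilon/2\big)-o(\delta)\\&\ge\delta\varepsilon/2-o(\delta).\end{aligned}$$
But $\operatorname{dist}(\zeta_\delta,\zeta^*)\le5\delta$, so (F4) bounds the left side by $\delta\varepsilon/4$. This is a contradiction for small $\delta$. ∎

#### 5.2.3 The proofs under (B) and (C)

*Proof of Theorem 2 under (B).* By induction on $r$, the number $P(a_1)\cdots P(a_r)g(a_0)(\omega)$ is jointly continuous in $(a_0,\ldots,a_r,\omega)$, and hence uniformly continuous.

Fix $N$. Round the actions of each player to a finite set, so finely that these functions change by at most $1/N$ for $r\le N$. By (5), rounding changes the payoff of every play by at most $C/N$, for every partition.

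Up to duplication of actions, the rounded game has finite action sets. Its value converges by case (A). Since $N$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2 under (C).* By symmetry, suppose that player 1 has a single action, which we drop from the notation. The value $v_\Pi$ is then an infimum over finite sequences of actions of player 2.

Regard such a sequence as a step function $j(t)$, extended by a constant after the last stage. Let $p(t)$ solve $\dot p=pq(j(t))$ with $p(0)=p_1$.

Let $\Pi'=\{t'_n\}$ be any partition. At its $n$-th stage, let player 2 play $j(\tau_n)$, where the $\tau_n$ are independent and uniform on $[t_n',t_{n+1}')$. By independence, the expected beliefs satisfy
$$\bar p_{n+1}=\bar p_n\Big(Id+\int_{t_n'}^{t_{n+1}'}q(j(t))\,dt\Big).$$
These operators do not increase $\|\cdot\|_1$, and $p(t_n')$ satisfies the same recursion up to an error $2(t_{n+1}'-t_n')^2$. So $\|\bar p_n-p(t_n')\|_1\le C|\Pi'|$. The expected payoff is therefore within $C|\Pi'|$ of
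$$\int_0^\theta k(t)\langle p(t),g(j(t))\rangle\,dt.$$

For $\Pi'=\Pi$, this procedure returns the original sequence. Hence $v_{\Pi'}\le v_\Pi+C(|\Pi|+|\Pi'|)$ for all $\Pi$ and $\Pi'$, and the values converge. ∎

## 6 Final comments

**Remark 3** (Perfect observation of the state). The oscillations are due to blindness. Suppose that the state is observed in the games of Theorem 1 or Corollary 1. For $k(t)=\lambda e^{-\lambda t}$, the Shapley equation can be written as
$$\Big(e^{-\lambda h}+\frac{1-e^{-\lambda h}}h\Big)v=\operatorname{Val}_{I\times J}\big[\lambda g+e^{-\lambda h}Pv\big],$$
where $\operatorname{Val}$ is the value of the one-shot game. So $v$ is the fixed point of a contraction with ratio at most $1/(1+\lambda)$, whose coefficients are Lipschitz in $h$. Hence $v$ is Lipschitz in $h$, with a constant that depends only on $\lambda$ and $\|g\|_\infty$. This excludes both divergence and an unbounded number of oscillations of fixed amplitude.

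**Remark 4** (The discretization of a continuous-time game). In the model of [Sor18], the transition over a stage is $e^{hq}$ instead of $Id+hq$. Both are Markov kernels, and they differ by $O(h^2)$ in total variation. Along any fixed play, the beliefs in the two models therefore differ by $O(|\Pi|)$ on bounded time intervals. The payoffs then differ by $o(1)$, uniformly over plays. So Theorems 1 and 2 also hold in that model.

**Remark 5** (What is not proved). Theorem 2 gives convergence for each initial law. We do not claim a rate under (A) or (B), nor a characterization of the limit by a partial differential equation. In Theorem 1 the amplitude of the oscillation is very small compared with $\|g\|_\infty$, and we have not tried to optimize it.

## References

[BF93] J. M. Borwein and S. Fitzpatrick. A weak Hadamard smooth renorming of $L_1(\Omega,\mu)$. *Canadian Mathematical Bulletin*, 36:407–413, 1993.

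[BY20] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *Proceedings of PODS*, 2020. arXiv:1906.11327.

[BZ96] J. M. Borwein and Q. J. Zhu. Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity. *SIAM Journal on Control and Optimization*, 34:1568–1591, 1996.

[Eke74] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[Hor63] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

[KS88] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[MSZ15] J.-F. Mertens, S. Sorin and S. Zamir. *Repeated Games*. Cambridge University Press, 2015.

[Ney13] A. Neyman. Stochastic games with short-stage duration. *Dynamic Games and Applications*, 3:236–278, 2013.

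[Nov24] I. Novikov. Asymptotic value in zero-sum stochastic games with vanishing stage duration and public signals. arXiv:2403.07467, 2024.

[Nov25] I. Novikov. Zero-sum state-blind stochastic games with vanishing stage duration. *Dynamic Games and Applications*, 15:1094–1115, 2025. arXiv:2401.10572.

[Nov26] I. Novikov. Strategies in POMDPs with stage duration. arXiv:2603.16055, 2026.

[Roy88] H. L. Royden. *Real Analysis*. Third edition, Macmillan, 1988.

[Sor18] S. Sorin. Limit value of dynamic zero-sum games with vanishing stage duration. *Mathematics of Operations Research*, 43:51–63, 2018.

[Spe77] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23:68–74, 1977.

[SV16] S. Sorin and G. Vigeral. Operator approach to values of stochastic games with varying stage duration. *International Journal of Game Theory*, 45:389–410, 2016.

[Vig13] G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications*, 3:172–186, 2013.

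[Zil16] B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. *The Annals of Probability*, 44:1107–1133, 2016.
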